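\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\steps}[1]{\;\Rightarrow^{#1}\;}
\newcommand{\nm}{{\circ}}
\newcommand{\mk}[1]{\mathtt{#1}}

\title{Autoregressive Decoding Simulates a Turing Machine \\ in Two Passes per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem behind the computational universality of
autoregressive decoding: every Turing machine is simulated by a Lag system whose
rules read two symbols and emit one or two.
The reduction consists of four rule schemas and is verified by a three-line
calculation.
It reproduces every configuration of the machine in the encoding of Schuurmans,
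Dai and Zanini, and spends $2n-1$ iterations per step on a memory of length $n$,
where their reduction spends $\Theta(n^3)$ on a right move.
We then add two independent supplements.
A variant gives a universal Lag system with $76$ production rules, compared to
the $2027$ and $1857$ previously used with language models.
The original rule set also has a short correctness proof, so that the reported
experiments with that rule set can be used without the original analysis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model with a bounded context can work on an unbounded string if its
window slides along the string while its responses are appended at the far end.
Schuurmans, Dai and Zanini \cite{SDZ24} showed that this form of decoding is
capable of universal computation.
Their argument consists of a theorem and an experiment.
The theorem \cite[Theorem~7]{SDZ24} says that a Lag system with context length
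$2$ and outputs of length $1$ or $2$ can follow any Turing machine,
configuration by configuration.
The experiment checks that a prompted model answers correctly on each rule of
one such system.
Most of the proof is spent on moving the tape head one cell to the right, which
takes $28$ rule patterns, nine control letters, and signals that orbit the
memory at two different speeds.

We show that no signals are needed.
If a delimiter stands at the back of the memory, a pass shows each cell its right
neighbour and brings the delimiter to the front.
The next pass then shows each cell its left neighbour, and a Turing machine step
depends on nothing else.
This adapts to a growing queue the shifting technique familiar from one-way
cellular automata \cite{AC87}.

The paper proceeds as follows.
Sections~\ref{sec:auto} and~\ref{sec:lag} recall the decoding procedure and its
connection to Lag systems, and Section~\ref{sec:pass} records the effect of a
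pass.
After Section~\ref{sec:tm} fixes the encoding of a Turing machine,
Section~\ref{sec:sim} proves the main result, Theorem~\ref{thm:main}.
It has the full conclusion of \cite[Theorem~7]{SDZ24}, with a new rule set, and
its proof uses no outside result.
The two sections that follow are not needed for that proof.
Section~\ref{sec:utm} constructs a universal Lag system with $76$ rules.
Section~\ref{sec:llm} draws the conclusion for language models.
Since the existing experiments concern the original rule set, it also proves the
simulation theorem for those very rules.
We have run no experiments: that a particular model obeys a particular table is
an empirical premise here, as it is in \cite{SDZ24}.

\section{Autoregressive decoding}
\label{sec:auto}

We adopt the setting of \cite{SDZ24}.
Let $\Sigma$ be a finite alphabet, whose symbols may be spelled by distinct
blocks of tokens of a common length.
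Once a system prompt is fixed and decoding is made deterministic, a language
model with a window of $N$ symbols is a function $M:\Sigma^N\to\Sigma^*$.
\emph{Extended autoregressive decoding} starts from an input $s_1\dots s_n$ with
$n\ge N$, and at iteration $k=0,1,\dots$ appends $M(s_{k+1}\dots s_{k+N})$ to
the sequence.
It stops if a designated halt symbol is emitted.
After $k$ iterations the first $k$ symbols will never be read again, and we call
the rest of the sequence its \emph{live part}.

\section{Lag systems}
\label{sec:lag}

A deterministic \emph{Lag system} \cite{Wan63} is a partial function
$L:\Sigma^N\to\Sigma^*$, written as a set of rules $x_1\dots x_N\to y$.
An iteration looks up the first $N$ symbols of a memory string, appends the
output, and deletes the first symbol.
The system halts when no rule applies.
We write $s\Rightarrow^k s'$ if $k$ iterations turn $s$ into $s'$.
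In a \emph{restricted $(N,K)$-Lag system} every output has length at most $K$.
From now on $N=2$, and no output is empty or contains a halt symbol.

Say that a model $M$ \emph{realizes} $L$ if it agrees with $L$ wherever $L$ is
defined.

\begin{proposition}
\label{prop:realize}
If $M$ realizes $L$ and both start from the same string, then the live part of
the decoded sequence equals the memory of $L$ for as long as $L$ runs.
\end{proposition}

\begin{proof}
If the two strings agree before an iteration, they present the same context,
gain the same output and lose the same first symbol.
\end{proof}

\section{Memory access with a Lag system}
\label{sec:pass}

We need only one fact about how the memory evolves.

\begin{lemma}
\label{lem:pass}
If $L$ has a rule for each of $s_1s_2,\dots,s_{n-1}s_n$, then for every string
$t$, possibly empty,
\[
s_1\dots s_n\,t\steps{n-1}s_n\,t\,L(s_1s_2)\,L(s_2s_3)\dots L(s_{n-1}s_n).
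\]
\end{lemma}

\begin{proof}
The $j$th iteration reads $s_js_{j+1}$, appends its output and deletes $s_j$.
\end{proof}

We call these $n-1$ iterations a \emph{pass}.
In a pass over $x_1\dots x_{n-1}\#$, the $j$th output is computed from $x_j$ and
the symbol to its right.
In a pass over $\#y_1\dots y_{n-1}$, the $j$th output is computed from $y_j$ and
the symbol to its left.
A pass of the first kind leaves $\#$ at the front, ready for a pass of the
second kind.

\section{Turing machines}
\label{sec:tm}

A Turing machine $T=(Q,\Gamma,b,q_0,H,f)$ has states $Q$, tape alphabet
$\Gamma$, blank $b$, start state $q_0$ and halting pairs
$H\subseteq Q\times\Gamma$.
For $(q,a)\notin H$, the value $f(q,a)=(a',q',D)$ gives the symbol written, the
next state and the move $D\in\{-1,+1\}$.
Our conventions are those of \cite{SDZ24}.
The tape is infinite to the right, and the head never leaves its left end.
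A \emph{configuration} consists of the allocated tape $m_1\dots m_{n-1}$, a
state $q$ and a head position $1\le i<n$.
When the head moves to position $n$, one blank is allocated there.

Let $\bot$ mean ``no state'', and put $Q_\bot=Q\cup\{\bot\}$.
A \emph{cell} is a pair in $\Gamma\times Q_\bot$, and the cell $(a,q)$ is
\emph{halting} if $(q,a)\in H$.
The \emph{encoding} of a configuration is the string%
\footnote{This is the encoding of \cite{SDZ24}, with the coordinates that are
always blank in it left unwritten.}
\begin{equation}
x_1\dots x_{n-1}\#\;=\;(m_1,\bot)\dots(m_i,q)\dots(m_{n-1},\bot)\,\#.
\label{eq:enc}
\end{equation}

During a step, a non-halting cell $x$ is left with a tape symbol $w(x)$, and
sends $\ell(x)$ to its left and $r(x)$ to its right, where
\[
\big(w(x),\ell(x),r(x)\big)=
\begin{cases}
(a,\bot,\bot) & \text{if } x=(a,\bot),\\
(a',q',\bot)  & \text{if } x=(a,q) \text{ and } f(q,a)=(a',q',-1),\\
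(a',\bot,q')  & \text{if } x=(a,q) \text{ and } f(q,a)=(a',q',+1).
\end{cases}
\]
Put $x_0=x_n=\#$ and $\ell(\#)=r(\#)=\bot$.
Let $p\vee p'$ be $p$ if $p\neq\bot$, and $p'$ otherwise.
Let $e(\bot)=\#$, and $e(q)=(b,q)\,\#$ for $q\in Q$.
In this notation, the definition of a step says that a non-halting configuration
\eqref{eq:enc} is followed by the one with encoding
\begin{equation}
z_1\dots z_{n-1}\,e\big(r(x_{n-1})\big),
\qquad\text{where}\quad
z_j=\big(w(x_j),\;\ell(x_{j+1})\vee r(x_{j-1})\big).
\label{eq:step}
\end{equation}

\section{Simulating a Turing machine in two passes}
\label{sec:sim}

The alphabet of our Lag system $P(T)$ consists of the cells, the delimiter $\#$,
and the \emph{triples} $[a,p,p']\in\Gamma\times Q_\bot\times Q_\bot$.
With $*$ standing for an arbitrary entry, its rules are
\begin{align}
x\;y                &\;\to\; [w(x),\ell(y),r(x)], \tag{P1}\\
\#\;[a,p,*]         &\;\to\; (a,p),               \tag{P2}\\
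[*,*,p']\;[a,p,*]   &\;\to\; (a,p\vee p'),        \tag{P3}\\
[*,*,p']\;z         &\;\to\; e(p').               \tag{P4}
\end{align}
Here $x$ is a non-halting cell, $y$ is a non-halting cell or $\#$, and $z$ is
any cell.
The four kinds of context are disjoint and each output has one or two symbols,
so $P(T)$ is a deterministic restricted $(2,2)$-Lag system.

\begin{theorem}
\label{thm:main}
Let $T$ be any Turing machine, and let the memory of $P(T)$ be the encoding of a
configuration, of length $n\ge2$.
If the configuration is halting, then $P(T)$ halts.
Otherwise, after exactly $2n-1$ iterations, the memory is the encoding of the
next configuration.
Hence, for every input and initial head position, $P(T)$ passes in order through
the encodings of all configurations in the run of $T$, and it halts if and only
if $T$ does.
\end{theorem}

\begin{proof}
Write the memory as in \eqref{eq:enc}.
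If $x_i$ is halting, then (P1) applies until $x_i$ first enters the context, and
that context has no rule.
Otherwise put $y_j=[w(x_j),\ell(x_{j+1}),r(x_j)]$ for $1\le j<n$.
With $z_j$ as in \eqref{eq:step}, rule (P2) gives $\#y_1\to z_1$, and (P3) gives
$y_{j-1}y_j\to z_j$ for $1<j<n$.
So by Lemma~\ref{lem:pass},
\begin{align*}
x_1\dots x_{n-1}\,\#
&\steps{n-1} \#\,y_1\dots y_{n-1}                     && \text{by (P1)}\\
&\steps{n-1} y_{n-1}\,z_1\dots z_{n-1}                && \text{by (P2) and (P3)}\\
&\steps{1}   z_1\dots z_{n-1}\,e\big(r(x_{n-1})\big)  && \text{by (P4)},
\end{align*}
which is \eqref{eq:step}.
The last assertion follows by induction on the steps of $T$.
\end{proof}

The companion result for bounded memory \cite[Corollary~8]{SDZ24} follows at
once.

\begin{corollary}
A deterministic linear bounded automaton is simulated, in the sense of
Theorem~\ref{thm:main}, by a restricted $(2,1)$-Lag system.
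\end{corollary}

\begin{proof}
The head stays on the input, so (P4) is used only with $p'=\bot$.
Delete its other instances, which are the only rules with two output symbols.
\end{proof}

\section{A small universal Lag system}
\label{sec:utm}

By Theorem~\ref{thm:main}, $P(U)$ is universal whenever the Turing machine $U$
is.
Each rule has to be tested on a language model, however, and \cite{SDZ24} asks
for reductions with fewer rules.
If the memory may accumulate blanks, a very small system is obtained by running
both kinds of pass at once: left of the head we copy the first symbol of each
context, and right of the head we copy the second.
In this section the tape may be infinite in both directions.

Take $Q$ and $\Gamma$ to be disjoint.
Let $Q_+$ consist of $q_0$ and the states entered by right moves, and let $Q_-$
consist of the states entered by left moves.
The system $C(T)$ has a plain symbol $x$ for each $x\in\Gamma\cup Q_+$ and a
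barred symbol $\bar y$ for each $y\in\Gamma\cup Q_-$.
A bar over a string applies to each of its symbols.
For $(q,a)\notin H$ with $f(q,a)=(a',q',D)$, put $\delta(q,a)=a'q'$ if $D=+1$
and $\delta(q,a)=\overline{q'a'}$ if $D=-1$.
With $a$ ranging over $\Gamma$, the rules are
\begin{align}
a\,x           &\;\to\; a,          \tag{C1}\\
\bar y\,\bar a &\;\to\; \bar a,     \tag{C2}\\
\bar b\,b      &\;\to\; \bar b\,b,  \tag{C3}\\
x\,\bar y      &\;\to\; \delta(q,a)
  \qquad\text{if } \{x,y\}=\{q,a\},\ q\in Q,\ (q,a)\notin H. \tag{C4}
\end{align}
For $u,v\in\Gamma^*$ and $\{x,y\}=\{q,a\}$, say that the memory
$\bar b\,b\,u\,x\,\bar y\,\bar v$ \emph{represents} the configuration with tape
$uav$ surrounded by blanks, state $q$, and head on the displayed $a$.
Every initial configuration has such a representation, with $x=q_0$.

\begin{theorem}
\label{thm:small}
Suppose a memory of length $n$ represents a configuration of $T$.
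If the configuration is halting, then $C(T)$ halts.
Otherwise, after $n$ iterations, the memory represents the next configuration.
\end{theorem}

\begin{proof}
Rule (C3) turns the memory into $b\,u\,x\,\bar y\,\bar v\,\bar b\,b$.
By (C1), the contexts within $bux$ then emit $bu$.
The next context, $x\bar y$, has no rule if $(q,a)\in H$, and otherwise emits
$\delta(q,a)$.
By (C2), the contexts within $\bar y\,\bar v\,\bar b$ then emit
$\bar v\,\bar b$.
So in the non-halting case, Lemma~\ref{lem:pass} with $t=b$ gives
\[
\bar b\,b\;u\;x\,\bar y\;\bar v\steps{n}
\bar b\,b\;bu\;\delta(q,a)\;\overline{vb}.
\]
This represents the tape $bua'vb$ in state $q'$, with the head on the first
symbol of $vb$ if $D=+1$, and on the last symbol of $bu$ if $D=-1$.
\end{proof}

We apply this to the machine $U_{15,2}$ in Table~\ref{tab:U}, which is also the
choice of \cite{SDZ24}.
Neary and Woods \cite{NW09} proved it universal: from any Turing machine and
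input one can compute a finite initial configuration from which $U_{15,2}$
simulates that computation.

\begin{table}[t]
\centering
\begin{tabular}{c|cccccccc}
    & $A$ & $B$ & $C$ & $D$ & $E$ & $F$ & $G$ & $H$\\ \hline
$0$ & $0B{+}$ & $1C{+}$ & $0G{-}$ & $0F{-}$ & $1A{+}$ & $1D{-}$ & $0H{-}$ & $1I{-}$\\
$1$ & $1A{+}$ & $1A{+}$ & $0E{-}$ & $1E{-}$ & $1D{-}$ & $1D{-}$ & $1G{-}$ & $1G{-}$\\[2ex]
    & $I$ & $J$ & $K$ & $L$ & $M$ & $N$ & $O$ & \\ \hline
$0$ & $0A{+}$ & $1K{-}$ & $0L{+}$ & $0M{+}$ & $0B{-}$ & $0C{-}$ & $0N{+}$ & \\
$1$ & $1J{-}$ & halt    & $1N{+}$ & $1L{+}$ & $1L{+}$ & $0O{+}$ & $1N{+}$ &
\end{tabular}
\caption{The machine $U_{15,2}$, with blank $0$ and start state $A$.
Each entry lists the symbol written, the next state and the direction.}
\label{tab:U}
\end{table}

\begin{corollary}
\label{cor:76}
$C(U_{15,2})$ is a universal restricted $(2,2)$-Lag system with $76$ rules over
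$21$ symbols.
\end{corollary}

\begin{proof}
Universality follows from Theorem~\ref{thm:small}.
By Table~\ref{tab:U}, $Q_+=\{A,B,C,L,M,N,O\}$ has $7$ elements and
$Q_-=\{B,C,\dots,K\}$ has $10$, so there are $9$ plain and $12$ barred symbols.
Schemas (C1)--(C4) have $18$, $24$, $1$ and $2\cdot17-1=33$ instances
respectively, the one excluded context being $1\bar J$.
\end{proof}

\section{Realizing a universal Lag system with a language model}
\label{sec:llm}

By Proposition~\ref{prop:realize}, a model can be certified universal by testing
it on the rules of either system above.
The published tests, however, use the system $L(T)$ of
\cite[Algorithm~4]{SDZ24}.
To cover them too, we restate that system and verify it directly.

A symbol of $L(T)$ is an element of $\Gamma\cup\{\#\}$ together with a
\emph{mark}.
A mark is either empty ($\nm$), a state, or one of the control letters
$\mk L,\mk R,\mk p,\mk t,\mk w,\mk d,\mk g,\mk z,\mk v,\mk r$ tagged with a
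state.
All control letters in a rule carry the same tag $q'$, which we suppress.
In an encoding \eqref{eq:enc}, every mark is empty except the state at the head.
Two kinds of rule alter the tape:%
\footnote{For $D=-1$, the printed algorithm omits the instances of (L1) with
$c=\#$. We read this as a misprint and include them, since the head could not
otherwise move left from the last allocated cell.}
\begin{align}
(a,q)(c,\nm) &\;\to\;
\begin{cases}
(a',\mk L) & \text{if } f(q,a)=(a',q',-1),\\
(a',\mk R) & \text{if } f(q,a)=(a',q',+1),
\end{cases}
&& c\in\Gamma\cup\{\#\}, \tag{L1}\\
(\#,q')(c,\nm) &\;\to\; (b,q')(\#,\nm), && c\in\Gamma. \tag{L2}
\end{align}
Every other rule emits the first symbol of its context with a new mark, given by
Table~\ref{tab:marks}.
The rules that read $\mk L$ are present for each pair $(a',q')$ produced by a
left move.
Rule (L2) and the rules that read other control letters are present for each
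$q'$ entered by a right move.

\begin{table}[t]
\centering
\begin{tabular}{l|c}
marks in the context & new mark\\ \hline
$\nm\nm$,\; $\nm q$ ($q\in Q$),\; $\nm\mk w$,\; $\nm\mk d$,\; $\nm\mk r$,\;
$\mk L\nm$,\; $\mk p\nm$,\; $\mk{pw}$,\; $\mk{pd}$,\; $\mk g\nm$,\;
$\mk{gw}$,\; $\mk v\nm$,\; $\mk{vd}$       & $\nm$\\
$\nm\mk L$,\; $\mk r\nm$                   & $q'$\\
$\nm\mk p$,\; $\nm\mk t$,\; $\nm\mk z$     & $\mk p$\\
$\mk t\nm$,\; $\mk w\nm$,\; $\mk{wz}$      & $\mk w$\\
$\mk R\nm$,\; $\mk{wp}$                    & $\mk t$\\
$\nm\mk R$,\; $\mk d\nm$,\; $\mk z\nm$     & $\mk d$\\
$\mk{dt}$,\; $\mk{dp}$                     & $\mk g$\\
$\nm\mk g$                                 & $\mk z$\\
$\nm\mk v$,\; $\mk{wd}$                    & $\mk v$\\
$\mk{dv}$                                  & $\mk r$
\end{tabular}
\caption{The control rules of \cite{SDZ24}, grouped by output.}
\label{tab:marks}
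\end{table}

\begin{proposition}
\label{prop:old}
From the encoding of a non-halting configuration, of length $n\ge3$, the system
$L(T)$ reaches the encoding of the next configuration.
\end{proposition}

\begin{proof}
The first $i$ iterations copy the cells before the head and then apply (L1).
The memory now starts at position $i+1$ of the encoding, the new tape symbol has
been written, and the marks read $\nm^{n-1}\mk L$ or $\nm^{n-1}\mk R$.
We follow the marks through \emph{sweeps} of $n$ iterations, denoted by
$\mapsto$.
By Lemma~\ref{lem:pass}, a sweep updates each mark from itself and its old right
neighbour, except that the last mark sees the \emph{new} first mark.

For a left move, $\nm^{n-1}\mk L\mapsto\nm^{n-2}q'\nm$, and $n-i$ copying
iterations restore the order of the cells.

For a right move, let $W_k=\nm^k\,\mk d\,\nm^j\,\mk t$, where $1\le k\le n-2$
and $j=n-2-k$.
Then $\nm^{n-1}\mk R\mapsto W_{n-2}$.
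Successive sweeps take $W_k$ through the words
$\nm^k\,\mk d\,\nm^{j-h}\,\mk p\,\nm^{h-1}\,\mk w$ for $h=1,\dots,j$ (none if
$j=0$), and then to
\[
\nm^k\,\mk g\,\nm^j\,\mk w\;\mapsto\;\nm^{k-1}\,\mk z\,\nm^{j+1}\,\mk w .
\]
If $k\ge2$, the next words are
$\nm^{k-1-h}\,\mk p\,\nm^{h-1}\,\mk d\,\nm^{j+1}\,\mk w$ for $h=1,\dots,k-1$,
except that at $h=k-1$ the last mark sees the new $\mk p$ and becomes $\mk t$.
That word is $W_{k-1}$ with its first mark replaced by $\mk p$.
It has the same successor as $W_{k-1}$, because the contexts $\mk p\nm$,
$\mk{pd}$, $\nm\nm$ and $\nm\mk d$ all yield $\nm$.
By descent on $k$ we reach the case $k=1$, which continues
\[
\mk z\,\nm^{n-2}\,\mk w\;\mapsto\;\mk d\,\nm^{n-2}\,\mk v\;\mapsto\;\cdots
\;\mapsto\;\mk d\,\mk v\,\nm^{n-2}\;\mapsto\;\mk r\,\nm^{n-1},
\]
with $\mk v$ moving one place left per sweep.
The rule $\mk r\nm\to q'$ now puts the head at position $i+1$, and $n-i-1$
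copying iterations restore the order.
If $i+1=n$, then $n-1$ more copying iterations followed by (L2) allocate the new
blank.
\end{proof}

\begin{theorem}
\label{thm:llm}
If a deterministic language model realizes $P(T)$, $C(T)$ or $L(T)$, then its
extended autoregressive decoding with a window of two symbols simulates $T$ step
by step on every input.
In particular, the model is computationally universal if $T$ is.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:realize} with Theorem~\ref{thm:main},
Theorem~\ref{thm:small} or Proposition~\ref{prop:old} respectively.
In the last case, pad the input with blanks so that $n\ge3$.
\end{proof}

The simulation ends when the window reaches a context without a rule.
Decoding can be made to stop there by requiring the model to answer with a halt
symbol, which for $C(U_{15,2})$ adds the single context $1\bar J$ to the test.

The hypothesis of Theorem~\ref{thm:llm} for $L(U_{15,2})$ is what \cite{SDZ24}
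reports for prompted \texttt{gemini-1.5-pro-001}, and what \cite{LMS26} reports
for prompted \texttt{Llama-4-17B-128E-Instruct}.%
\footnote{The reported tables differ: $2027$ rules, $16$ of them with two output
symbols, in \cite{SDZ24}, against $1857$ and $14$ in \cite{LMS26}.
Table~\ref{tab:U} yields $14$ instances of (L2). We have not inspected the rule
files or repeated either experiment.}
Granting those reports, we recover the conclusion that these models simulate
$U_{15,2}$ on every input.

\section{Related work}
\label{sec:related}

Lag systems and their universality are due to Wang \cite{Wan63}.
His proof goes through the machines of Shepherdson and Sturgis \cite{SS63}, so it
reaches Turing machines only by way of a second simulation.
The direct reduction of \cite{SDZ24} is the closest work to ours.
From it we take the decoding model, the link to Lag systems, the encoding
\eqref{eq:enc}, the idea of allocating memory at the delimiter, and the rules in
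Section~\ref{sec:llm}.
That reduction keeps each tape symbol at a fixed place on a circular queue.
Information travels around the queue in one direction only, so a right move needs
a protocol that goes all the way round.
Our second pass moves the tape symbols themselves.

Later work builds on the original reduction.
Lewandowski, Machado and Schuurmans \cite{LMS26} use it to treat further trained
models as well as randomly initialized ones.
Cui, Wei and He \cite{CWH26} compare ways of managing the context, identify
appending one token per step with linear space, and refer to \cite{SDZ24} for
universality with two.
Li and Wang \cite{LW25} also use a queue to simulate Turing machines with
transformers, but their window grows with the space used.

The ingredients of our constructions are classical.
Writing a machine step as a local update, as in \eqref{eq:step}, is the standard
embedding of Turing machines in cellular automata \cite{Smi71,LN90}.
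A two-way cellular automaton can in turn be simulated by a one-way automaton
whose configuration drifts sideways; see Albert and Culik \cite{AC87}.
Rules (P1) and (P3) are an instance of that idea.
What we add is the treatment of the queue: rules (P2) and (P4) let the delimiter
absorb the drift and extend the tape, so the exact encoding returns after each
step and no intermediate model is needed.
Section~\ref{sec:utm} uses the usual view of a tape as two stacks, Post's
representation of a step as a rewriting next to a state symbol \cite{Pos47}, and
the convention, common in the busy beaver literature, that the state faces the
cell it scans.
We have not found either rule set in earlier work.

\section{Conclusion}
\label{sec:concl}

A window of two symbols can consult both neighbours of every tape cell in two
passes, and this is all that the simulation of a Turing machine requires.
The resulting proof keeps the context length, output length and exact memory
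correspondence of the original theorem, while the cost of a step falls from cubic
to linear.
The one-pass variant reduces the test of a model's universality to $76$ queries.
It remains to carry out that test on existing models, and to determine how few
rules a universal restricted $(2,2)$-Lag system can have.

\end{document}
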